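# Sparse signals hidden from polynomially many conditional marginal regressions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Conditional marginal regression can expose a covariate that marginal regression misses, provided that the right variables are conditioned on. We ask how far the tests of Tang et al. (2018) can be improved by trying many conditioning sets, chosen in advance with full knowledge of the covariance matrix. We work in their local asymptotic regime, with $d$ normal candidate covariates of which at most $s$ are active. Trying all sets with fewer than $s$ members detects every signal whose noncentrality exceeds a constant multiple of $s^2\log d$. We show that polynomially many sets cannot give any polynomial guarantee. For every $A$, large $d$, and $s$ between $\log d$ and a small power of $d$, we construct a design with sparse signals of noncentrality $(s\log d)^A$. Against most of them, any test of size at most one half that thresholds at most $d^A$ maximum-type, sum-type or hybrid statistics has power at most $1/s$ above its size. The main step is a geometric result: for any $A$ and $\theta<1$, large $s$, and $d$ sufficiently large relative to $s$, a normal design can have $d^{s^\theta}$ signals of sparsity $s$ with absolute pairwise correlations at most $s^{-A}$. This gives a lower bound for the covering problem of Kelner et al. (2023), and a superpolynomial statistical query lower bound for sparse regression with known covariance.

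*Some key words*: Conditional marginal regression; Covering number; Hybrid test; Statistical query; Unfaithfulness.

## 1. INTRODUCTION

A few covariates can jointly explain much of a response although each is almost uncorrelated with it. This phenomenon, known as unfaithfulness, is the main weakness of marginal regression (Genovese et al., 2012) and of tests based on it (McKeague & Qian, 2015). Conditioning is a natural remedy, since a hidden covariate may become visible once some of its partners are in the model (Barut et al., 2016).

Tang et al. (2018) turned this idea into a test of whether any of $d$ covariates $X$ affects a response $Y$ given other covariates $Z$. Their statistic averages the maximum and the mean of the squared conditional $t$-statistics, and they enlarge the conditioning set by forward regression. Their theory lets the sample size grow with $d$ fixed, so the covariance matrix $\Sigma$ of $X$ is in effect known. One might therefore hope to inspect $\Sigma$, list a moderate number of conditioning sets that undo its near dependencies, and obtain a test with good power against every $s$-sparse signal.

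We show that this is impossible for some normal designs, however large the conditioning sets are and however much effort goes into choosing them. Exhaustive conditioning needs a signal strength of order $s^2\log d$. For $s$ between $\log d$ and a small power of $d$, a list of polynomial length can need more than any prescribed power of $s\log d$.

The closest work is that of Kelner et al. (2023, Question 2.2). They asked how many linear combinations of the covariates are needed if every $s$-sparse signal is to have correlation at least $\rho$ with one of them. They gave small lists when $\Sigma$ has few outlying eigenvalues. For arbitrary $\Sigma$ and fixed $s$, they gave a list of length $O(d^{s-1/2})$ with $1/\rho=O(s^{3/2}\log d)$, and left open whether polynomial length always suffices. We prove that it does not suffice when $\rho$ is any fixed negative power of $s$: for large $d$, the worst-case exponent of $d$ is $s^{1-o(1)}$. We also show that conditional marginal regressions solve this covering problem almost as well as arbitrary linear statistics.

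Other lower bounds for sparse regression with correlated covariates are of a different kind. Those of Zhang et al. (2014), Gupte et al. (2024) and Lin et al. (2026) rest on unproved complexity assumptions, and those of Kelner et al. (2021) concern the preconditioned lasso. Kelner et al. (2024) and Buhai et al. (2024) gave evidence that efficient methods need about $s^2$ observations rather than $s$, by hiding a dependency in an unknown covariance matrix. Our bounds apply to restricted classes of procedures, but they need no complexity assumption, allow $\Sigma$ to be known, and exceed every power of $s$.

## 2. LIMITS OF CONDITIONAL MARGINAL TESTS

### 2·1. *Conditional marginal regression with many conditioning sets*

We observe $n$ independent copies of $(Y,Z,X)$ from the local model

$$Y=\alpha_0+Z^{\rm T}\alpha_Z+n^{-1/2}X^{\rm T}b+\varepsilon,\tag{1}$$

where $X\in\mathbb R^d$ and $d\ge2$, and we test $H_0:b=0$. As in Tang et al. (2018), size and power are limits as $n\to\infty$ with everything else fixed. For a lower bound it is enough to consider the following special case of their assumptions.

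*Assumption* 1. The variables $Z$, $X$ and $\varepsilon$ are independent and normal with mean zero, ${\rm cov}(Z)$ and $\Sigma={\rm cov}(X)$ are positive definite, and ${\rm var}(\varepsilon)=1$.

We call $X^{\rm T}b$ an *$s$-sparse signal* if $b\ne0$ has at most $s$ nonzero entries. Its strength is the noncentrality $\delta=b^{\rm T}\Sigma b$. Write $[d]=\{1,\ldots,d\}$. For $S\subsetneq[d]$ and $j\notin S$, let $X_{j|S}$ be the population residual of $X_j$ on $X_S$. Let $T_{n,j|S}$ be the $t$-statistic of $X_j$ when $Y$ is regressed on $(1,Z,X_S,X_j)$. The hybrid statistic with conditioning variables $(Z,X_S)$ and weight $\omega\in[0,1]$ is

$$H_n(S,\omega)=\omega\max_{j\notin S}T_{n,j|S}^2+\frac{1-\omega}{d-|S|}\sum_{j\notin S}T_{n,j|S}^2 .$$

A *conditional marginal test of length $M$* rejects $H_0$ if $H_n(S_i,\omega_i)>\hat c_i$ for some $i\in[M]$. The sets $S_i$ and weights $\omega_i$ are nonrandom, but may depend on $\Sigma$, $s$ and $\delta$. The critical values $\hat c_i$ may come from any method, including resampling, provided that they converge in probability to finite constants under $H_0$. With a fixed weight, the test of Tang et al. (2018) has $M=1$ and $S_1=\emptyset$. We write $\psi(b)$ for the limiting rejection probability, so that $\psi(0)$ is the size.

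A list of linear combinations of $X$ is a *$\rho$-cover* if every $s$-sparse signal has absolute correlation at least $\rho$ with some member. Following Kelner et al. (2023), let $\mathcal N(\Sigma,s,\rho)$ be the smallest length of a $\rho$-cover.

PROPOSITION 1. *Suppose that Assumption* 1 *holds, $s\le d$, and $\gamma,\rho\in(0,1)$.*

(i) *The residuals $X_{j|S}$ with $|S|<s$, of which there are at most $2d^s$, form an $s^{-1/2}$-cover. The test that rejects when one of the corresponding $T_{n,j|S}^2$ exceeds $2\log(4d^s/\gamma)$ has size at most $\gamma$. Its power is at least $1-\gamma$ against every $s$-sparse signal with $\delta\ge8s\log(4d^s/\gamma)$.*

(ii) *Some list of at most $3s\rho^{-2}\mathcal N(\Sigma,s,\rho)$ of these residuals is a $\rho^2/(3s^{1/2})$-cover.*

The cover in (i) is the exhaustive one noted by Kelner et al. (2023). By (ii), whenever a short list of linear statistics can see every sparse signal, so can a short list of conditional marginal regressions, up to polynomial losses.

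### 2·2. *Nearly uncorrelated sparse signals*

A family of signals has *coherence at most $\eta$* if the absolute correlation between any two of them is at most $\eta$. One linear statistic can have squared correlation above $2\eta$ with fewer than $1/\eta$ members of such a family; see Lemma A1. Large families of small coherence therefore force long covers.

For independent covariates, $X_1,\ldots,X_d$ form an $s^{-1/2}$-cover, so a family of $s$-sparse signals with coherence at most $1/(3s)$ has at most $3sd$ members. Our main result is that correlated designs have no such barrier at any power of $s$.

THEOREM 1. *Let $A>0$, $B\ge1$ and*

$$0<\theta<\{1+(A/B)^{1/2}\}^{-2}.$$

*There exist $s_0$ and $\kappa$, depending only on $(A,B,\theta)$, with the following property. For all integers $s\ge s_0$ and $d\ge\exp(s^B)$, some $d\times d$ correlation matrix $\Sigma$, with smallest eigenvalue at least $s^{-\kappa}$, admits a family of at least $d^{s^\theta}$ $s$-sparse signals with coherence at most $s^{-A}$.*

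Since $B$ is arbitrary, $\theta$ can be as close to one as we wish.

COROLLARY 1. *Let $a\ge1/2$ and $0<\theta<1$. There exist $B$ and $s_0$ such that, for $s\ge s_0$ and $d\ge\exp(s^B)$,*

$$d^{s^\theta}\le\sup_\Sigma\mathcal N(\Sigma,s,s^{-a})\le2d^s,$$

*where the supremum is over positive-definite $d\times d$ matrices. In particular, there is no bound of the form $g(s)d^C$ with $C$ constant.*

The next theorem allows the sparsity to be as large as a small power of $d$.

THEOREM 2. *For every $A>0$ there exist $s_0$, $D$ and $\kappa$ with the following property. For all integers $s\ge s_0$ and $d\ge s^D$, some $d\times d$ correlation matrix, with smallest eigenvalue at least $s^{-\kappa}$, admits a family of at least $d^A$ $s$-sparse signals with coherence at most $s^{-A}$.*

Some ill-conditioning is necessary. If the correlation matrix $\Sigma$ has smallest eigenvalue $\lambda$, then for $s$-sparse $b$,

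$$\delta\le\|b\|_1\|\Sigma b\|_\infty\le(s\delta/\lambda)^{1/2}\|\Sigma b\|_\infty,$$

so the covariates themselves form a $(\lambda/s)^{1/2}$-cover. The theorems show that polynomially small eigenvalues already suffice.

### 2·3. *Power under the local model*

A covering bound does not by itself bound power. Sum-type statistics accumulate small shifts, and a well-calibrated maximum can respond to shifts much smaller than one standard error. The next result accounts for both effects.

THEOREM 3. *For every $A\ge1$ there exist $D$, $d_0$ and $\theta\in(0,1)$ with the following property. Let $d\ge d_0$, and suppose that either*

(i) *$\lfloor\log d\rfloor\le s\le d^{1/D}$ and $M=d^A$; or*

(ii) *$s=\lfloor\log d\rfloor$ and $M=d^{s^\theta}$.*

*Then there are a positive-definite correlation matrix $\Sigma$ and a finite nonempty set $\mathcal B$ of $s$-sparse vectors, each with $b^{\rm T}\Sigma b=(s\log d)^A$, for which the following holds under Assumption* 1. *Every conditional marginal test of length at most $M$ and size $\gamma\le1/2$ satisfies*

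$$\psi(b)\le\gamma+1/s$$

*for all but a fraction $1/d$ of the vectors $b\in\mathcal B$.*

The design and the set $\mathcal B$ are fixed before the test is chosen. For $A\ge2$, fixed $\gamma$ and large $d$, the exhaustive test of Proposition 1 has power at least $1-\gamma$ against every member of $\mathcal B$. The failure is thus due to the length of the list.

The proof uses only that the limiting test thresholds at most $dM$ nonnegative quadratic forms in the score vector. It therefore applies equally to that many partial $F$-statistics, or squared $t$-statistics for arbitrary linear combinations of $X$.

### 2·4. *Forward regression and other adaptive searches*

The forward procedure of Tang et al. (2018, § 2·6) stops if its first test accepts. With a fixed weight, it therefore selects nothing with limiting probability at least $1-\gamma-1/s$, for most of the signals in Theorem 3.

One could instead continue the search regardless of significance, choosing each conditioning set in the light of earlier results. We treat such searches in the statistical query model of Kearns (1998), omitting $Z$. For $b^{\rm T}\Sigma b=1$, let $P_b$ be the law of $(X,Y)$ with $Y=X^{\rm T}b+\varepsilon$. Under $P_0$, let $Y\sim N(0,2)$ be independent of $X$. A procedure successively chooses functions $\phi$ with $E_0\{\phi(X,Y)^2\}\le1$. For each, it is told $E\{\phi(X,Y)\}$ up to an arbitrary error no larger than a given tolerance. Conditional marginal regression corresponds to taking $\phi$ proportional to $YX_{j|S}$, and nonlinear functions are also allowed.

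COROLLARY 2. *Take a design from Theorem* 1 *or* 2, *and scale its $m$ signals to have unit variance. If the tolerance is at least $(2s^{-A})^{1/2}$, then any procedure making fewer than $ms^{-A}$ queries can be given answers that are valid both under $P_0$ and under one of the $P_b$.*

This tolerance is the standard error under $P_0$ of an average of $s^A/2$ observations of unit variance. The errors in this model are adversarial, so Corollary 2 is not a statement about every algorithm that has access to the raw data.

## 3. OUTLINE OF THE CONSTRUCTION

We index signals by words $y$ of length $K$ over an alphabet of size $h$. We choose at most $s$ subsets of the positions, called windows, each containing at most a fraction $p$ of them. There is one covariate for each window and each possible content of that window. The signal indexed by $y$ is the sum of the covariates that agree with $y$, so it is $s$-sparse. There are $h^K$ words and at most $sh^{pK}$ covariates, which suggests about $d^{1/p}$ signals.

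Many of these signals share a covariate, so small coherence requires the covariates in each sum to be large and to cancel almost completely. The cancellation comes from the following observation. If $x_1,\ldots,x_\ell$ are fixed signs and $e_1,\ldots,e_\ell$ are independent random signs, then

$$\prod_{j=1}^{\ell}(x_j-e_j)=0\tag{2}$$

except with probability $2^{-\ell}$. Expanding (2) expresses $x_1\cdots x_\ell$ as a sum of only $\ell$ functions, each of which ignores one variable. This use of an excluded sign pattern goes back to multiparty communication protocols (Grolmusz, 1994; Babai et al., 2003). Alman & Williams (2017) similarly exploited representations of parity that fail on rare inputs.

Lemma A2 iterates (2). It represents a product of signs over a set of positions as a sum of functions of windows, provided that each position lies in all but a bounded number of the windows in a sufficiently long list. Lemma A3 constructs small windows, together with a random set of positions that has this property. The same random set meets any given half of the positions, except with probability at most $s^{-A}$. Products over such sets serve as the loadings of the signals on independent normal factors. They are nearly uncorrelated for words that differ in half their positions.

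## 4. DISCUSSION

Conditioning does not remove unfaithfulness at polynomial cost, even when the design is known. A guarantee of power at polynomial signal strength for a short list of conditioning sets must restrict the design or the signal, for instance through the prior information that motivated Tang et al. (2018).

Our designs are worst cases with large constants, and we do not suggest that they resemble genotype data. Three questions remain open. The first is whether $d^{s^\theta}$ in Corollary 1 can be replaced by $d^{cs}$. The second is whether $\theta$ can be close to one when $s$ is of order $\log d$ and $A$ is large. The third is how far Theorem 3 extends, under ordinary sampling error, to weights and conditioning sets chosen from the response.

## APPENDIX

Auxiliary notation is local to each part.

### A·1. *Proof of Proposition* 1

The first lemma is standard in the study of statistical queries (Szörényi, 2009).

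LEMMA A1. *Let $v_1,\ldots,v_m$ be unit vectors in a Hilbert space with $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$, and let $\|w\|\le1$. Then fewer than $1/\eta$ indices satisfy $\langle w,v_i\rangle^2>2\eta$.*

*Proof.* Suppose that $k\ge1$ indices do. The sum of $\langle w,v_i\rangle^2$ over them is at most the largest eigenvalue of their Gram matrix. Hence $2\eta k<1+(k-1)\eta$, and $\eta k<1$. □

Put $\mu=\Sigma^{1/2}b$, and define the unit vector $u_{j|S}$ by $X_{j|S}/{\rm sd}(X_{j|S})=u_{j|S}^{\rm T}\Sigma^{-1/2}X$. Let $\hat X_{j|S}$ be the least squares residual of $X_j$ on $(1,Z,X_S)$, and write ${\rm cov}_n$ for sample covariance. Under (1),

$$n^{1/2}{\rm cov}_n(\hat X_{j|S},Y)={\rm cov}_n(\hat X_{j|S},X^{\rm T}b)+n^{1/2}{\rm cov}_n(\hat X_{j|S},\varepsilon).$$

All sample covariance matrices are consistent, and every residual variance estimate for $Y$ tends to one. The central limit theorem therefore gives, jointly in $(j,S)$,

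$$T_{n,j|S}\to u_{j|S}^{\rm T}(\mu+\xi),\qquad\xi\sim N(0,I_d),\tag{A1}$$

in distribution. Under $H_0$, the loglikelihood ratio converges in distribution to $N(-\delta/2,\delta)$. The local alternative is thus contiguous to the null, and the critical values have the same limits under both.

*Proof of Proposition* 1. (i) There are at most $d+\cdots+d^s\le2d^s$ pairs $(j,S)$ with $|S|<s$. If $b$ has support $\{j_1,\ldots,j_k\}$, the residuals $X_{j_i|\{j_1,\ldots,j_{i-1}\}}$ $(i=1,\ldots,k)$ are orthogonal, and their span contains $X^{\rm T}b$. One of them therefore has squared correlation at least $1/s$ with $X^{\rm T}b$.

Let $c=2\log(4d^s/\gamma)$. By (A1), the size is at most $4d^se^{-c/2}=\gamma$. If $\delta\ge4sc$, one limiting statistic has absolute mean at least $2c^{1/2}$, so the power is at least $1-e^{-c/2}\ge1-\gamma$.

(ii) Let $\eta=\rho^2/3$. By Lemma A1, any family of $s$-sparse signals with coherence at most $\eta$ has at most $\mathcal N(\Sigma,s,\rho)/\eta$ members. Take a largest such family. For each member, list the at most $s$ orthogonal residuals used in (i).

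By maximality, every $s$-sparse signal has absolute correlation above $\eta$ with some member. Its multiple correlation with that member's residuals then exceeds $\eta$. Its absolute correlation with one of those residuals therefore exceeds $\eta s^{-1/2}$. □

### A·2. *Proof of Theorem* 1

For integers $r\ge0$ and $\ell\ge1$, put $R(r,\ell)=\ell^r2^{r(r-1)/2}$. Then $R(0,\ell)=1$ and $R(r,\ell)=\ell R(r-1,2\ell)$. Empty products equal one.

LEMMA A2. *Let $R=R(r,\ell)$. Let $W_1,\ldots,W_R$ be subsets of a finite set $W$ such that each element of $W$ is missing from at most $r$ of them. There are random functions $F_1,\ldots,F_R$ on $\{-1,1\}^W$, with $F_i$ depending only on the coordinates in $W_i$, such that for every fixed $x$,*

$$\sum_i|F_i(x)|\le2^{(2^r-1)\ell},\qquad{\rm pr}\Big\{\sum_iF_i(x)\ne\prod_{a\in W}x_a\Big\}\le r2^{-\ell}.$$

*Proof.* We use induction on $r$, simultaneously for all $\ell$ and $W$. If $r=0$, then $W_1=W$, and we take $F_1$ to be the product.

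Let $r\ge1$. Divide $[R]$ into $\ell$ groups of size $R(r-1,2\ell)$. Assign each $a\in W$ to a group that contains an index $i$ with $a\notin W_i$, or to the first group if there is no such index. Let $\Pi_j$ be the product of the $x_a$ assigned to group $j$.

Draw independent uniform signs $e_1,\ldots,e_\ell$. Except with probability $2^{-\ell}$, we have $\prod_j(\Pi_j-e_j)=0$, that is,

$$\prod_{a\in W}x_a=-\sum_{U\subsetneq[\ell]}\ \prod_{j\notin U}(-e_j)\prod_{j\in U}\Pi_j.\tag{A2}$$

For each $U\subsetneq[\ell]$, fix a group $j(U)\notin U$. An element assigned to a group in $U$ is missing from at most $r-1$ of the sets indexed by group $j(U)$. Indeed, if it is missing from any set, then one of its omissions lies in its own group.

Apply the induction hypothesis, with parameters $(r-1,2\ell)$, to the elements assigned to groups in $U$ and the traces on them of the sets indexed by group $j(U)$. This represents $\prod_{j\in U}\Pi_j$. Substitute these representations in (A2), and let $F_i$ collect the terms belonging to $W_i$. The probability of any failure is at most

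$$2^{-\ell}+2^\ell(r-1)2^{-2\ell}=r2^{-\ell}.$$

The sum of absolute values is always at most $2^\ell2^{(2^{r-1}-1)2\ell}=2^{(2^r-1)\ell}$. □

LEMMA A3. *Let $(A,B,\theta)$ be as in Theorem* 1. *There is an integer $r\ge1$ such that the following holds for all large $s$. Put*

$$\eta=s^{-A}/3,\qquad p=s^{-\theta}/32,\qquad\ell=\lceil\log_2(100r/\eta^2)\rceil,\qquad R=R(r,\ell).$$

*There are a set $\Omega$ of size $K\le s^B$, a collection of at most $s$ subsets of $\Omega$ called windows, and a random set $W\subseteq\Omega$, such that:*

(a) *each window has at most $pK$ elements;*

(b) *for every realization of $W$ there is a list of $R$ windows, with repeats allowed, such that each element of $W$ is missing from at most $r$ entries of the list;*

(c) *${\rm pr}(W\cap\Delta=\emptyset)\le\eta$ for every $\Delta\subseteq\Omega$ with $|\Delta|\ge K/2$.*

*Proof.* *Step* 1: *parameters.* Choose $\tau$ with $\theta^{1/2}<\tau<\{1+(A/B)^{1/2}\}^{-1}$. Then $A/(1-\tau)^2<B/\tau^2$, so we can choose $\tau'\in(0,\tau)$ and $\lambda>1$ with

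$$\tau\tau'>\theta,\qquad\lambda\tau^2<B,\qquad\lambda(1-\tau)^2>A.\tag{A3}$$

Let $c=2(\tau-\tau')^2$ and $r=\lceil2\lambda/c\rceil$. These constants do not depend on $s$. Now set

$$v=\lceil(\log s)^{1/2}\rceil,\qquad J=\lfloor s^{1/v}\rfloor,\qquad P=\lceil J^\tau\rceil,$$

$$k=\lceil\lambda v\rceil,\qquad u=\lceil\tau k\rceil,\qquad t=\lceil\tau'v\rceil,\qquad w=\lceil5u\log(2J)\rceil.$$

As $s\to\infty$, we have $\log J\sim v$, $w=O(v^2)$ and $\log R=O(\log\log s)=o(v)$. Also $J^v\le s$, and

$$P^u=s^{\lambda\tau^2+o(1)},\qquad(uvw/P)^t=s^{-\tau\tau'+o(1)},\qquad2^k(P/J)^{k-u}=s^{-\lambda(1-\tau)^2+o(1)}.\tag{A4}$$

By (A3), for large $s$ these three quantities are at most $s^B$, $p$ and $\eta$, respectively.

*Step* 2: *two auxiliary families.* There are sets $E_1,\ldots,E_J\subseteq[P]$, each of size at most $w$, such that

$$\text{every }G\subseteq[P]\text{ with }|G|\ge P/(4u)\text{ is disjoint from fewer than }P\text{ of the }E_i.\tag{A5}$$

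This is the usual random construction of a disperser (Sipser, 1988). Form each $E_i$ from $w$ independent uniform draws. A union bound over $G$ and over $P$ indices shows that (A5) fails with probability at most $2^PJ^P\exp\{-wP/(4u)\}<1$.

There are also sets $V_1,\ldots,V_R\subseteq[k]$, each of size $v$, such that

$$\text{every }U\subseteq[k]\text{ of size }u\text{ has }|U\cap V_i|\ge t\text{ for all but at most }r\text{ indices }i.\tag{A6}$$

To see this, choose the $V_i$ independently and uniformly. For fixed $U$, the inequality of Hoeffding (1963) for sampling without replacement gives ${\rm pr}(|U\cap V_i|<t)\le e^{-cv}$. Hence (A6) fails with probability at most

$$2^k(Re^{-cv})^{r+1}\le\exp\{\lambda v\log2-2\lambda v+o(v)\}<1.$$

Fix families satisfying (A5) and (A6).

*Step* 3: *the windows and the random set.* Let $\Omega=[P]^u$, so that $K=P^u\le s^B$. For each $(i_1,\ldots,i_v)\in[J]^v$, form the window of all $a\in\Omega$ that have at least $t$ coordinates in $E_{i_1}\cup\cdots\cup E_{i_v}$. There are at most $J^v\le s$ windows. Each occupies a fraction at most $\binom ut(vw/P)^t\le p$ of $\Omega$, which proves (a).

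Draw $I_1,\ldots,I_k$ independently and uniformly from $[J]$, and put

$$W=\bigcup_{1\le j_1<\cdots<j_u\le k}E_{I_{j_1}}\times\cdots\times E_{I_{j_u}}.$$

Let the $i$th entry of the list be the window indexed by $(I_j:j\in V_i)$. If $a\in W$ arises from $U=\{j_1,\ldots,j_u\}$, then at least $|U\cap V_i|$ of its coordinates lie in $\bigcup_{j\in V_i}E_{I_j}$. Thus (A6) gives (b).

*Step* 4: *the hitting property.* Fix $\Delta$ with $|\Delta|\ge K/2$. Call a prefix $(a_1,\ldots,a_i)$ *admissible* if at least a fraction $1/2-i/(4u)$ of its completions in $[P]^u$ lie in $\Delta$. The empty prefix is admissible, and an admissible prefix of length $u$ belongs to $\Delta$.

Given an admissible prefix of length $i<u$, let $G$ be the set of symbols that extend it admissibly. Averaging over the next symbol gives

$$\frac12-\frac i{4u}\le\frac{|G|}P+\frac12-\frac{i+1}{4u},$$

so $|G|\ge P/(4u)$.

Start from the empty prefix and reveal $I_1,I_2,\ldots$ in order. At step $j$, append the least element of $E_{I_j}\cap G$ if there is one, and otherwise record a skip. Stop on reaching length $u$. By (A5), the conditional probability of a skip, given the past, is at most $P/J$.

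If length $u$ is reached, the prefix lies in $W\cap\Delta$. Otherwise there are more than $k-u$ skips. A union bound over the positions of $k-u$ skips bounds the probability of this by $2^k(P/J)^{k-u}\le\eta$. This proves (c). □

We also use the greedy bound for codes. For $h\ge16$ and $K\ge1$,

$$[h]^K\text{ contains at least }h^{K/4}\text{ words, any two of which differ in at least }K/2\text{ positions.}\tag{A7}$$

Indeed, each chosen word excludes at most $2^Kh^{K/2}\le h^{3K/4}$ words.

*Proof of Theorem* 1. Take the objects in Lemma A3, and put $h=\lfloor d^{1/(2pK)}\rfloor$. Since $K\le\log d$ and $p\le1/32$, we have $d^{1/(2pK)}\ge e^{16}$. Hence $h\ge16$ and $h\ge d^{1/(4pK)}$. Let $\mathcal C\subseteq[h]^\Omega$ be a code as in (A7), and put

$$N=\lceil5\eta^{-2}K\log h\rceil\le6\eta^{-2}K\log h.$$

*Step* 1: *nearly orthogonal loadings.* For $\nu\in[N]$, draw independent copies $W_\nu$ of $W$ and independent uniform signs $\sigma_\nu(a,i)$, for $a\in\Omega$ and $i\in[h]$. Define

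$$\chi_\nu(y)=\prod_{a\in W_\nu}\sigma_\nu(a,y_a).$$

Let $y\ne y'$ belong to $\mathcal C$, and let $\Delta$ be the set of positions where they differ. Averaging first over the signs and then using (c) gives

$$E\{\chi_\nu(y)\chi_\nu(y')\}={\rm pr}(W\cap\Delta=\emptyset)\in[0,\eta].$$

By Hoeffding's inequality, the average over $\nu$ differs from this mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}\le2h^{-5K/2}$. There are at most $h^{2K}/2$ pairs. We can therefore fix the sets and signs so that

$$\Big|N^{-1}\sum_{\nu=1}^N\chi_\nu(y)\chi_\nu(y')\Big|\le2\eta\qquad(y,y'\in\mathcal C;\ y\ne y').\tag{A8}$$

*Step* 2: *representation by windows.* Independently for each $\nu$, apply Lemma A2 to $W_\nu$ and its intersections with the windows listed in (b). Substitute $x_a=\sigma_\nu(a,y_a)$, and add together the functions that belong to the same window. Give unlisted windows the zero function.

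For each window $\Gamma$, this yields a random function $f_{\nu,\Gamma}$ of the restriction $y_\Gamma$, bounded in absolute value by $2^{(2^r-1)\ell}$. For each fixed $y$, the identity

$$\sum_\Gamma f_{\nu,\Gamma}(y_\Gamma)=\chi_\nu(y)\tag{A9}$$

fails with probability at most $r2^{-\ell}\le\eta^2/100$, independently over $\nu$. It therefore holds for all $\nu$ with probability at least

$$(1-\eta^2/100)^N\ge e^{-N\eta^2/50}\ge h^{-K/8}.$$

By taking expectations, we can fix the functions so that (A9) holds for all $\nu$ and all $y$ in a set $\mathcal C'\subseteq\mathcal C$ with

$$|\mathcal C'|\ge h^{K/8}\ge d^{1/(32p)}=d^{s^\theta}.$$

*Step* 3: *the design.* For each window $\Gamma$ and each $z\in[h]^\Gamma$, define the covariate

$$X_{\Gamma,z}=N^{-1/2}\sum_{\nu=1}^Nf_{\nu,\Gamma}(z)g_\nu+(\eta/s)^{1/2}g_{\Gamma,z},$$

where all the $g$ variables are independent standard normal. There are at most $sh^{pK}\le sd^{1/2}\le d$ such covariates.

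For $y\in\mathcal C'$, the signal $L_y=\sum_\Gamma X_{\Gamma,y_\Gamma}$ is $s$-sparse. By (A9),

$$L_y=N^{-1/2}\sum_\nu\chi_\nu(y)g_\nu+(\eta/s)^{1/2}\sum_\Gamma g_{\Gamma,y_\Gamma}.$$

Thus ${\rm var}(L_y)\ge1$. For $y\ne y'$, (A8) gives $|{\rm cov}(L_y,L_{y'})|\le2\eta+\eta=s^{-A}$.

The covariance matrix of the covariates has smallest eigenvalue at least $\eta/s$. Each variance is at most $4^{(2^r-1)\ell}+1$. This is bounded by a fixed power of $s$, because $r$ is constant and $2^\ell\le1800rs^{2A}$. The correlation matrix therefore has smallest eigenvalue at least $s^{-\kappa}$ for a constant $\kappa$.

Standardizing the covariates changes neither the sparsity nor the correlations of the signals. Adding independent standard normal covariates brings their number to $d$. □

### A·3. *Proofs of Corollary* 1 *and Theorem* 2

*Proof of Corollary* 1. The upper bound is Proposition 1(i). For the lower bound, take $A=2a+1$ and $\theta'\in(\theta,1)$, and choose $B$ so large that Theorem 1 applies to $(A,B,\theta')$. For $s>2$ we have $s^{-2a}>2s^{-A}$. By Lemma A1, each member of an $s^{-a}$-cover then serves fewer than $s^A$ signals of the family. The cover has at least $s^{-A}d^{s^{\theta'}}$ members, which exceeds $d^{s^\theta}$ for large $s$. □

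*Proof of Theorem* 2. Apply Theorem 1 with parameters $(4A,1,\theta)$, for any permitted $\theta$. Fix an integer $s_1\ge3$ above its threshold with $s_1^\theta\ge8A$, and put $D=2s_1/\log s_1$.

Given $s\ge s_1$ and $d\ge s^D$, let $k=\lfloor\log s/\log s_1\rfloor$ and $d_1=\lfloor d^{1/k}\rfloor$. Then $s_1^k\le s\le s_1^{2k}$. Moreover $d^{1/k}\ge e^{2s_1}$, so $d_1\ge d^{1/(2k)}\ge e^{s_1}$. Theorem 1 supplies a $d_1\times d_1$ correlation matrix $\Sigma_1$ and $s_1$-sparse vectors $b_1,\ldots,b_m$, where $m\ge d_1^{s_1^\theta}\ge16$, whose signals have coherence at most $s_1^{-4A}$.

The Kronecker power $\Sigma_1^{\otimes k}$ is a correlation matrix of order at most $d$, with smallest eigenvalue at least $s_1^{-\kappa k}\ge s^{-\kappa}$. Let $(i_1,\ldots,i_k)$ range over a code in $[m]^k$ as in (A7). The vectors $b_{i_1}\otimes\cdots\otimes b_{i_k}$ are $s$-sparse, and their number is at least

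$$m^{k/4}\ge d^{s_1^\theta/8}\ge d^A.$$

Correlations multiply across the $k$ factors, so the coherence is at most $s_1^{-2Ak}\le s^{-A}$. Adding independent covariates brings the dimension to $d$. □

### A·4. *Proof of Theorem* 3

In this part, $c$ and $C$ denote positive absolute constants that may change from line to line, $\|\cdot\|_F$ is the Frobenius norm, and $\xi\sim N(0,I_d)$ has density $\varphi$. We use three known inequalities.

- For a polynomial $f$ of degree at most two with $E\{f(\xi)^2\}\ge1$, we have ${\rm pr}\{|f(\xi)|\le t\}\le Ct^{1/2}$ (Carbery & Wright, 2001).
- For a nonnegative-definite $Q$ with $\|Q\|_F\le1$, we have ${\rm pr}(\xi^{\rm T}Q\xi-{\rm tr}\,Q>2t^{1/2}+2t)\le e^{-t}$ (Laurent & Massart, 2000).
- By the Gaussian isoperimetric inequality, ${\rm pr}\{{\rm dist}(\xi,U)>1+t\}\le e^{-t^2/2}$ whenever ${\rm pr}(\xi\in U)\ge1/4$.

The next lemma adapts to ellipsoids the argument with outward normal rays used by Nazarov (2003) to bound Gaussian surface area.

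LEMMA A4. *For $i\in[J]$, let $f_i(x)=x^{\rm T}Q_ix-c_i$, where $Q_i$ is nonnegative definite and $\|Q_i\|_F=1$. Let $f=\max_if_i$, and suppose that ${\rm pr}\{f(\xi)\le0\}\ge1/2$. For $L\ge\max(1,\log J)$ and $\zeta>0$,*

$${\rm pr}\{-\zeta<f(\xi)\le0\}\le C(\zeta L^2+e^{-L}).$$

*Proof.* After removing redundant forms we may assume that the $Q_i$ are distinct, so ties among the $f_i(\xi)$ have probability zero. Each $f_i(\xi)$ has variance two and is nonpositive with probability at least $1/2$. By the first inequality above, there is an absolute constant $\zeta_0>0$ such that $U_i=\{f_i\le-2\zeta_0\}$ has probability at least $1/4$. We may assume that $\zeta\le\zeta_0$, since otherwise the bound is trivial.

Let $\mathcal G$ be the set of $x$ such that, for every $i$,

$${\rm dist}(x,U_i)\le CL^{1/2},\qquad x^{\rm T}Q_ix-{\rm tr}\,Q_i\le CL,\qquad\|Q_ix\|^2\le CL.$$

Apply the third inequality to $U_i$, and the second to $Q_i$ and $Q_i^2$. This gives ${\rm pr}(\xi\notin\mathcal G)\le3Je^{-2L}\le3e^{-L}$.

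If $x\in\mathcal G$ and $f_i(x)>-\zeta_0$, then convexity of $f_i$ gives $2\|Q_ix\|\,{\rm dist}(x,U_i)\ge\zeta_0$. Hence

$$\|Q_ix\|^2\ge c/L.\tag{A10}$$

Fix $a\in(-\zeta,0]$, and let

$$\mathcal F_{i,a}=\{x\in\mathcal G:f_i(x)=a,\ f_j(x)<a\text{ for }j\ne i\}.$$

By (A10), this is a Borel subset of a smooth hypersurface, with unit normal $e=Q_ix/\|Q_ix\|$. Consider the map $(x,t)\mapsto x+tQ_ix$ on $\mathcal F_{i,a}\times[0,1/L]$. The vector $Q_ix$ is an outward normal to the convex set $\{f\le a\}$ at $x$, so $x$ is the point of that set nearest to $x+tQ_ix$. The maps are therefore injective, and their images are disjoint for different $i$.

Since $t\le1$ and $\|Q_i\|_F=1$, the Jacobian satisfies

$$\det(I+tQ_i)\,\|Q_ix\|\,e^{\rm T}(I+tQ_i)^{-1}e\ \ge\ \tfrac12\|Q_ix\|\exp(t\,{\rm tr}\,Q_i-t^2/2).$$

Also,

$$\varphi(x+tQ_ix)=\varphi(x)\exp(-tx^{\rm T}Q_ix-t^2\|Q_ix\|^2/2).$$

For $x\in\mathcal G$ and $t\le1/L$, the product of the Jacobian and this density is at least $c\varphi(x)\|Q_ix\|$. The images have total probability at most one. Writing ${\rm d}\sigma$ for surface measure and using (A10), we obtain

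$$1\ge\frac cL\sum_i\int_{\mathcal F_{i,a}}\varphi(x)\|Q_ix\|\,{\rm d}\sigma\ge\frac c{L^2}\sum_i\int_{\mathcal F_{i,a}}\frac{\varphi(x)}{2\|Q_ix\|}\,{\rm d}\sigma.$$

By the coarea formula, the integral of the last sum over $a\in(-\zeta,0]$ equals ${\rm pr}\{\xi\in\mathcal G,\ -\zeta<f(\xi)\le0\}$. This probability is thus at most $C\zeta L^2$. □

LEMMA A5. *Under Assumption* 1, *consider a family of signals of strength $\delta$ and coherence at most $\eta$. Take a conditional marginal test of length at most $M$ and size $\gamma\le1/2$, and let $L\ge\max\{1,\log(dM)\}$. For all but at most $2dM\eta^{-2}$ of the signals,*

$$\psi(b)\le\gamma+C\big[L^2\{\delta\eta+(\delta\eta L)^{1/2}\}+e^{-L}\big].$$

*Proof.* By (A1), $H_n(S,\omega)$ converges in distribution to the maximum over $j\notin S$ of the quadratic forms in $\mu+\xi$ with matrices

$$\omega u_{j|S}u_{j|S}^{\rm T}+\frac{1-\omega}{d-|S|}\sum_{k\notin S}u_{k|S}u_{k|S}^{\rm T}.$$

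The convergence is joint over the list. Each matrix is nonnegative definite with trace one, so each form has a continuous distribution. Divide each form and its limiting critical value by the Frobenius norm of its matrix. We obtain a function $f$ as in Lemma A4, with $J\le dM$, such that

$$\psi(b)={\rm pr}\{f(\mu+\xi)>0\},\qquad\gamma={\rm pr}\{f(\xi)>0\}.$$

As $b$ ranges over the family, the matrices $\mu\mu^{\rm T}/\delta$ have unit Frobenius norm and pairwise inner products in $[0,\eta^2]$. Apply Lemma A1 to them, with $w=Q_i$ and with $w=Q_i^2$. For all but at most $2J\eta^{-2}$ signals,

$$\mu^{\rm T}Q_i\mu\le2\delta\eta,\qquad\|Q_i\mu\|^2\le2\delta\eta\qquad(i\in[J]).$$

Fix such a signal. With probability at least $1-Je^{-2L}\ge1-e^{-L}$, we have $\xi^{\rm T}Q_i\mu\le2L^{1/2}\|Q_i\mu\|$ for every $i$. On this event,

$$f(\mu+\xi)\le f(\xi)+\zeta,\qquad\zeta=2\delta\eta+6(\delta\eta L)^{1/2}.$$

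Hence $\psi(b)\le\gamma+{\rm pr}\{-\zeta<f(\xi)\le0\}+e^{-L}$, and Lemma A4 completes the proof. □

*Proof of Theorem* 3. Put $A'=3A+14$ and $\eta=s^{-A'}$.

In case (i), take the family from Theorem 2 with exponent $A'$, and enlarge $D$ so that $D\ge2A'$. The exceptional fraction in Lemma A5 is at most

$$2d^{A+1}s^{2A'}d^{-A'}\le2d^{A+2-A'}\le1/d.$$

In case (ii), choose $\theta>0$ so small that Theorem 1 applies with parameters $(A',1,2\theta)$; its condition $d\ge e^s$ holds. The exceptional fraction is at most $2s^{2A'}d^{1+s^\theta-s^{2\theta}}$, which is below $1/d$ for large $d$.

In both cases, scale the signals to have strength $\delta=(s\log d)^A$. For large $d$ we have $\delta\le s^{3A}$ and $\log(dM)\le s^2$. Take $L=s^2$ in Lemma A5. Since $\delta\eta\le s^{-14}$, every nonexceptional signal satisfies

$$\psi(b)\le\gamma+C(s^{-10}+s^{-2}+e^{-s^2})\le\gamma+1/s.\qquad\square$$

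### A·5. *Proof of Corollary* 2

We use the standard correlation argument (Szörényi, 2009; Feldman et al., 2017). Let $h_k$ be the orthonormal Hermite polynomials. Under $P_b$, the standard normal variables $X^{\rm T}b$ and $2^{-1/2}Y$ have correlation $2^{-1/2}$. Mehler's formula gives, in $L^2(P_0)$,

$$v_b=\frac{{\rm d}P_b}{{\rm d}P_0}-1=\sum_{k\ge1}2^{-k/2}h_k(X^{\rm T}b)\,h_k(2^{-1/2}Y).$$

With $r=b^{\rm T}\Sigma b'$, it follows that

$$E_0(v_bv_{b'})=\sum_{k\ge1}(r/2)^k=\frac r{2-r}.$$

The $v_b$ are therefore unit vectors whose pairwise inner products are at most $s^{-A}$ in absolute value.

Answer each query $\phi$ with $E_0(\phi)$. Since $E_b(\phi)-E_0(\phi)=E_0(\phi v_b)$, Lemma A1 shows that each answer is invalid for fewer than $s^A$ of the $m$ alternatives. After fewer than $ms^{-A}$ queries, some alternative is consistent with all the answers. □
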